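# 1 The Cost of Kernel Mean Matching When There Is No Shift

Claude

*Autonomous unpublished manuscript*

Kernel mean matching (KMM) reweights a training sample so that its feature space mean approaches that of a test sample. We determine how much harm this can do when the two samples come from the *same* distribution. We consider norm-bounded linear predictors on unit vectors of arbitrary dimension, two samples of size $n$, and a fixed weight bound $B\ge2$. Our lower bounds concern the exact solution of the KMM program, for every bounded, uniformly continuous kernel that uniformly separates orthogonal points. Without reweighting, Lipschitz risks are estimated at rate $n^{-1/2}$. With it, a polynomial worst case rate requires an analytic loss, and the exponent is governed by a lens-shaped region of analyticity. For the logistic loss with norm bound $C$, the best exponent is $\min\{\frac12,\frac2\pi\arctan\frac\pi C\}$. If $C>1$ and the weights are asymptotically normalized, the reweighted support vector machine can have excess hinge risk of order $1/\log n$. For labels independent of the input, one kernel attains these rates (the logistic one up to logarithms) under every shift with density ratio at most $B$.

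## 1.1 Introduction

A correction for covariate shift is usually applied without knowing whether a shift has occurred. One would hope that it costs little when none has. We show that for kernel mean matching [Huang et al., 2007, Gretton et al., 2009], the worst case error without shift is essentially as large as the worst case error with it.

Gretton et al. [2009] prove a dimension-free risk bound of order $n^{-1/2}$ when the expected loss lies in a ball of the reproducing kernel Hilbert space (RKHS) used for matching. They apply the method more widely, to support vector machines (SVMs) among others, and expect smoothness of the expected loss to be what matters. They also leave the choice of kernel size open, and observe that reweighting sometimes hurts. In the setting of Section 1.2, we obtain three results, all with identical training and test distributions.

1. Smoothness does not suffice for a polynomial rate. A rate $n^{-\gamma}$, $\gamma\le\frac12$, forces the loss to continue analytically to a lens of half-angle $\pi\gamma$ (Theorem 1.7). For logistic regression the exponent $\frac12$ is lost exactly when the norm bound exceeds $\pi$.
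2. With a Gaussian kernel of fixed size, a polynomial rate forces the loss to be entire (Corollary 1.9). This excludes logistic regression at every norm bound.
3. With asymptotically normalized weights, KMM can raise the sample size that an SVM needs for excess hinge risk $\delta$ from $O(\delta^{-2})$ to $\exp(\Omega(1/\delta))$ (Theorem 1.10).

The kernel may be tailored to the sample size and to the loss, but it is chosen before the distribution. We require only the following.

**Assumption 1.1** *The kernel $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ on the unit sphere $\mathcal X$ of $\ell_2$ is bounded and uniformly continuous, and $\inf_{x\perp x'}\|\Phi(x)-\Phi(x')\|>0$. We call such kernels* regular.

Every continuous nonconstant kernel depending only on $\|x-x'\|$ is regular, including the Gaussian and Laplace kernels.

Earlier analyses of KMM give upper bounds [Cortes et al., 2008, Yu and Szepesvári, 2012, Li et al., 2020]. The closest is that of Yu and Szepesvári, who treat functions outside the RKHS by approximation and ask whether their rates can be improved. Our upper bounds follow their route. We use power series kernels, as Shalev-Shwartz et al. [2011] do for the sigmoid and Goel et al. [2017] for the ReLU.

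Our main contribution is the lower bounds. The nearest precedent is Daniely et al. [2014], who limit all kernel learners of halfspaces. From them we take the ideas of hiding a low-dimensional problem in a large sphere and of averaging the kernel over rotations. Their lower bounds, like those of Ghorbani et al. [2021], rest on the inability of kernel functions to approximate a target. That alone cannot give our results: without shift the uniform weights are feasible and accurate, so we must show that the optimizer abandons them. Abadie and Imbens [2006] study a related bias for nearest neighbor matching in fixed dimension.

Section 1.2 sets up the problem and gives the upper bounds. Section 1.3 proves the inequality behind the lower bounds, and Section 1.4 derives rates from it. Section 1.5 treats the SVM. The longer proofs are collected in Section 1.7.

## 1.2 Sample Reweighting

### 1.2.1 The error of a reweighted risk

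We observe independent iid samples $x_1^{\rm tr},\dots,x_n^{\rm tr}\sim\mathrm P_{\rm tr}$ and $x_1^{\rm te},\dots,x_n^{\rm te}\sim\mathrm P_{\rm te}$ in $\mathcal X$. Fix $B\ge2$ and a tolerance $\epsilon=\epsilon_n\in[0,1]$. The KMM weights solve

$$\underset{\beta\in[0,B]^n}{\text{minimize}}\ \Big\|\frac1n\sum_i\beta_i\Phi(x_i^{\rm tr})-\frac1n\sum_i\Phi(x_i^{\rm te})\Big\|^2\quad\text{subject to}\quad\Big|\frac1n\sum_i\beta_i-1\Big|\le\epsilon.\tag{1.1}$$

Ties may be broken by any measurable rule that ignores the labels. For an $L$-Lipschitz function $f:[-1,1]\to\mathbb R$, let

$$\mathrm{Err}:=\sup_{\|\theta\|\le1}\Big|\frac1n\sum_i\beta_if(\langle\theta,x_i^{\rm tr}\rangle)-\frac1n\sum_if(\langle\theta,x_i^{\rm te}\rangle)\Big|.$$

This is the bias term in the transductive bound of Gretton et al. [2009]. A margin loss $\varphi$ with norm bound $C$, and labels $y=\pm1$ independent of $x$, corresponds to $f(t)=\mathbf E_y\varphi(yCt)$. Define

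$$\mathcal E_n^0(k,f):=\sup_{\mathrm P_{\rm te}=\mathrm P_{\rm tr}}\mathbf E\,\mathrm{Err}\ \le\ \mathcal E_n^B(k,f):=\sup_{\mathrm P_{\rm te}\le B\,\mathrm P_{\rm tr}}\mathbf E\,\mathrm{Err}.$$

For comparison, if $\mathrm P_{\rm te}=\mathrm P_{\rm tr}$ and all weights equal one, then $\mathbf E\,\mathrm{Err}=O(L/\sqrt n)$ by symmetrization and contraction [Bartlett and Mendelson, 2002].

### 1.2.2 Upper bounds

**Lemma 1.2** *Let $k(x,x')=\sum_ja_j\langle x,x'\rangle^j$ with $a_j>0$ and $\sum_ja_j=R^2$. For every $p(t)=\sum_jp_jt^j$ with $\|p\|_k^2:=\sum_jp_j^2/a_j<\infty$,*

$$\mathcal E_n^B(k,f)\le3\|f-p\|_\infty+3R\|p\|_k\sqrt{B/n}.$$

Proof: The true importance weights have second moment at most $B$. Their expected feature discrepancy is therefore at most $R\sqrt{(B+1)/n}$. Move them monotonically within $[0,B]$ until their mean is one. They become feasible, and the expected discrepancy grows by at most $R\sqrt{B/n}$. The solution of (1.1) does at least as well. Finally, $p(\langle\theta,\cdot\rangle)$ has RKHS norm at most $\|p\|_k$, and the two samples have total weight at most $3$. ∎

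For $0<\gamma\le\frac12$ define the lens

$$\mathcal D_\gamma:=\{\tanh y:\ |\mathrm{Im}\,y|<\pi\gamma/2\}.$$

It is convex, and is bounded by two circular arcs meeting the real axis at $\pm1$ at angle $\pi\gamma$. In particular, $\mathcal D_{1/2}$ is the unit disc.

**Theorem 1.3** *The regular kernel $k_*(x,x')=1+\sum_{j\ge1}\langle x,x'\rangle^j/j^2$ has the following properties.*

1. *For every Lipschitz $f$, $\mathcal E_n^B(k_*,f)=O(1/\log n)$.*
2. *If $f'$ extends holomorphically to $\mathcal D_\gamma$ with $|f'|\le M$, then for $n\ge2$*
$$\mathcal E_n^B(k_*,f)\le c\,\big(Mn^{-\gamma}\log n+|f(0)|\,n^{-1/2}\big),$$
*where $c$ depends only on $B$ and on a positive lower bound for $\gamma$.*

## 1.3 Distribution Matching in High Dimension

### 1.3.1 Star distributions

Write $\ell_2=\mathbb R^3\oplus\ell_2$, with orthonormal vectors $\omega_J$ in the second summand. A *star distribution* has finitely many atoms of the form

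$$x_J=\big(u_J,\ \sqrt{1-\|u_J\|^2}\,\omega_J\big),\qquad u_J\in\mathbb R^3,\quad\|u_J\|<1.$$

Suppose that $x_J$ occurs $c_J$ times in the training sample and $c_J'$ times in the test sample. Let $w_J$ be the sum of $\beta_i/n$ over its training copies. We call $e_J:=w_J-c_J'/n$ its *imbalance*. Then $\mathrm{Err}=\sup_\theta|\sum_Je_Jf(\langle\theta,x_J\rangle)|$.

Consider a kernel $g(\langle x,x'\rangle)$ with

$$g(s)=\sum_{j\ge0}a_js^j,\qquad a_j\ge0,\qquad\sum_{j\ge1}a_j=1.\tag{1.2}$$

Put $\psi(u)=(\sqrt{a_j}\,u^{\otimes j})_{j\ge0}$ and $r_J=g(1)-g(\|u_J\|^2)\in[1-\|u_J\|^2,\,1]$. The program (1.1) becomes

$$\begin{aligned}\underset{e}{\text{minimize}}\quad&\Big\|\sum_Je_J\psi(u_J)\Big\|^2+\sum_Jr_Je_J^2\\ \text{subject to}\quad&ne_J\in[-c_J',\,Bc_J-c_J'],\qquad\Big|\sum_Je_J\Big|\le\epsilon.\end{aligned}\tag{1.3}$$

The second term is the implicit ridge familiar from high-dimensional kernel matrices [El Karoui, 2010]. It makes the solution unique. The next lemma reduces every regular kernel to this case.

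**Lemma 1.4** *Every regular kernel $k$ has a* profile *$g$ of the form (1.2) with the following property. For every star distribution, every $n$ and every $\delta>0$, there is a rotation of the distribution such that, for every sample, the imbalances produced by (1.1) with kernel $k$ are within $\delta$ in $\ell_1$ of the solution of (1.3). If $k$ depends only on $\langle x,x'\rangle$, then $g(\langle x,x'\rangle)$ is a multiple of $k$ and no rotation is needed.*

The loss class is rotation invariant. Hence, on every star distribution, the solution of (1.3) satisfies $\mathbf E\,\mathrm{Err}\le\mathcal E_n^0(k,f)$.

### 1.3.2 A converse to the risk bound

The bias arises from unequal atom masses. KMM gives a sampled atom its test frequency plus an offset, clipped to the allowed range. Atoms too light to be drawn twice need an offset near $1/n$, since their test copies are never matched. Atoms drawn many times need an offset near zero. Atoms with the same $u_J$ receive the same offset, so one of the two groups is weighted wrongly. We use this effect to plant a prescribed imbalance.

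For $0<\kappa\le\frac12$, put $\rho=\sqrt{1-3\kappa^2}$. We take $u=(\kappa,\rho t,\pm\zeta)$ with $|t|\le1$ and $0<\zeta\le\kappa$, so that $r_J\in[\kappa^2,1]$. Write

$$\psi(\kappa,\rho t,\pm\zeta)=\psi_0(t)\pm\psi_1(t).$$

With $z=\kappa^2+\rho^2tt'$, we have $\langle\psi_0(t),\psi_1(t')\rangle=0$ and

$$\langle\psi_1(t),\psi_1(t')\rangle=\frac12\int_{-\zeta^2}^{\zeta^2}g'(z+s)\,ds=\sum_{i\ \rm odd}\frac{\zeta^{2i}}{i!}\,g^{(i)}(z).\tag{1.4}$$

For a signed measure $\nu$ on $[-1,1]$, denote its total variation by $\|\nu\|$ and its moments by $\mu_j(\nu)=\int t^jd\nu$. Set $\|\nu\|_\zeta:=\zeta^{-1}\|\int\psi_1\,d\nu\|$.

By (1.4), $\|\nu\|_\zeta^2$ is a combination of the $\mu_j(\nu)^2$ with nonnegative coefficients. The series in (1.4) shows that it is nondecreasing in $\zeta$. The integral shows that

$$\|\nu\|_\zeta^2\le\sum_jb_j\,\mu_j(\nu)^2,\qquad\text{where}\quad\sum_jb_js^j:=g'(2\kappa^2+\rho^2s).\tag{1.5}$$

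Convexity gives $g'(1-s)\le1/s$ for $0<s\le1$. Thus $\sum_jb_j\le\kappa^{-2}$ and $\|\nu\|_\zeta\le\|\nu\|/\kappa$.

For an interval $I=[h,h']$, write $\Delta_If(t)=f(\rho^2t+h')-f(\rho^2t+h)$. If KMM is accurate, it must repair a planted imbalance. The repair is itself a signed measure, with nearly the same effect on the loss but small total variation. The following lemma makes this precise.

**Lemma 1.5** *There is an absolute constant $A_0\ge1$ such that the following holds with $U=(\log n)^{A_0}$, for $n\ge n_0(B)$ and $1/\log n\le\kappa\le\frac12$. Let $k$ be regular with profile $g$, let $I\subseteq[0,\kappa^2]$ have length $2\kappa\zeta$, and let $\|\nu\|\le1$. Then some signed measure $\nu^*$ on $[-1,1]$ satisfies*

$$\|\nu^*\|_\zeta\le\|\nu\|_\zeta+\frac U{\sqrt n},\qquad\|\nu^*\|\le\frac{\zeta\sqrt n}\kappa\Big(\|\nu\|_\zeta+\frac U{\sqrt n}\Big),$$

$$\int\Delta_If\,d\nu^*\ge\int\Delta_If\,d\nu-U\Big(\mathcal E_n^0(k,f)+\frac L{\sqrt n}\Big).$$

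We now plant the repair in a new distribution, and repeat.

**Theorem 1.6** *There is an absolute constant $A$ such that, for $n,\kappa,k$ as in Lemma 1.5, the following holds. If $\|\nu\|\le1$ and*

$$\sum_jb_j\,\mu_j(\nu)^2\le\frac1{\kappa^2n},\tag{1.6}$$

*then for all $h\in[0,\kappa^2]$,*

$$\Big|\int\big(f(\rho^2t+h)-f(\rho^2t)\big)\,d\nu(t)\Big|\le(\log n)^A\Big(\mathcal E_n^0(k,f)+\frac L{\sqrt n}\Big).\tag{1.7}$$

*Condition (1.6) holds for every regular kernel if $\sup_j|\mu_j(\nu)|\le n^{-1/2}$.*

Proof: Divide $[0,h]$ into $\lceil3U\rceil$ equal intervals and let $I_0$ be one of them. Start from $\nu_0=\nu$. Given $(\nu_l,I_l)$ with $\|\nu_l\|\le1$, apply Lemma 1.5 and set $\nu_{l+1}=2\nu_l^*$. Since $\Delta_If$ is additive in $I$, one half $I_{l+1}$ of $I_l$ satisfies

$$\int\Delta_{I_{l+1}}f\,d\nu_{l+1}\ge\int\Delta_{I_l}f\,d\nu_l^*.$$

We check that the construction can continue. Let $\zeta_l=|I_l|/(2\kappa)=2^{-l}\zeta_0$ and $M_l=\zeta_l\|\nu_l\|_{\zeta_l}$. By (1.5) and (1.6), $M_0\le\zeta_0U/\sqrt n$. Monotonicity in $\zeta$ gives

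$$M_{l+1}=\zeta_l\|\nu_l^*\|_{\zeta_l/2}\le M_l+\zeta_lU/\sqrt n.$$

Summing the geometric series, the right side is always at most $3\zeta_0U/\sqrt n$. Hence

$$\|\nu_{l+1}\|\le6\zeta_0U/\kappa=3U|I_0|/\kappa^2\le1.$$

After $l=\lceil\log_2n\rceil$ steps, $|\Delta_{I_l}f|\le L/n$. Therefore

$$\int\Delta_{I_0}f\,d\nu\le lU\big(\mathcal E_n^0(k,f)+L/\sqrt n\big)+L/n.$$

Sum over the initial intervals, and repeat the argument for $-\nu$. ∎

## 1.4 Risk Estimates

### 1.4.1 The best exponent

**Theorem 1.7** *Let $f$ be Lipschitz and let $k_n$ be any regular kernels.*

1. *If $f$ is nonconstant, then $\mathcal E_n^0(k_n,f)=\Omega(n^{-1/2})$.*
2. *If $\mathcal E_n^0(k_n,f)=O(n^{-\gamma})$ with $0<\gamma\le\frac12$, then $f$ extends holomorphically to $\mathcal D_\gamma$.*

Thus an infinitely differentiable loss that fails to be analytic at one interior point admits no polynomial rate.

Suppose instead that $f$ is nonconstant and analytic on $[-1,1]$. Let $\gamma(f)\le\frac12$ be the largest $\gamma$ for which it extends to $\mathcal D_\gamma$. Then $f'$ is bounded on every smaller lens. By Theorems 1.3 and 1.7, the supremum of the exponents attainable with regular kernels equals $\gamma(f)$, *with or without shift*. For logistic regression the bounds match at every large sample size.

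**Corollary 1.8** *Let $f(t)=\mathbf E_y\log(1+e^{-yCt})$ with $C>0$, and put*

$$\gamma=\min\Big\{\frac12,\ \frac2\pi\arctan\frac\pi C\Big\}.$$

*There is an absolute constant $A'$ such that, for all large $n$,*

$$n^{-\gamma}(\log n)^{-A'}\le\inf_{k\ \rm regular}\mathcal E_n^0(k,f)\le\mathcal E_n^B(k_*,f)\le n^{-\gamma}(\log n)^{A'}.$$

The exponent is about $0.19$ for $C=10$ and about $0.02$ for $C=100$.

### 1.4.2 The size of a Gaussian kernel

**Corollary 1.9** *Let $k_n(x,x')=\exp(-\|x-x'\|^2/(2\sigma_n^2))$ and let $f$ be Lipschitz.*

1. *If $\sigma_n^{-2}=o(\log n)$ and $\mathcal E_n^0(k_n,f)=O(n^{-\gamma})$ for some $\gamma>0$, then $f$ extends to an entire function.*
2. *If $\sigma_n^{-2}=\frac14\log n$ and $f$ is analytic on $[-1,1]$, then $\mathcal E_n^B(k_n,f)=O(n^{-\gamma})$ for some $\gamma>0$.*

## 1.5 Consequences for Support Vector Machines

An inaccurate risk estimate need not yield a poor predictor. For the SVM it does. Let $R[\theta]=\mathbf E_{\mathrm P_{\rm te}}(1-y\langle\theta,x\rangle)_+$, and let $\hat\theta$ minimize

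$$\frac1n\sum_i\beta_i\big(1-y_i^{\rm tr}\langle\theta,x_i^{\rm tr}\rangle\big)_+\quad\text{subject to}\quad\|\theta\|\le C.\tag{1.8}$$

**Theorem 1.10** *Fix $C>1$ and $B\ge2$, and suppose $\epsilon_n\to0$. Let the labels be independent of $x$, with $\mathrm P(y=1)=\frac23$. There is $c>0$ such that, for any regular kernels $k_n$, there are finitely supported distributions $\mathrm P_{\rm tr}=\mathrm P_{\rm te}$, depending on $n$, for which with probability tending to one every minimizer of (1.8) satisfies*

$$R[\hat\theta]-\min_{\|\theta\|\le C}R[\theta]\ge\frac c{\log n}.$$

The order is sharp. For these labels, symmetrization and contraction bound the expected excess risk by $2\,\mathbf E\,\mathrm{Err}+O(n^{-1/2})$. For $k_*$ this is $O(1/\log n)$, by Theorem 1.3. For the unweighted SVM on the same data it is $O(n^{-1/2})$. The condition $\epsilon_n\to0$ includes the choice $\epsilon=O(B/\sqrt n)$ derived by Gretton et al. [2009].

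## 1.6 Conclusion

The dimension-free guarantee for KMM extends to nonlinear losses of linear predictors only as far as analytic continuation allows. For regular kernels, the limit is reached already when there is nothing to correct.

These are worst case statements, and the hard distributions depend on $n$. They lie in dimension at most $n^4$ when the kernel depends only on $\langle x,x'\rangle$; otherwise the dimension also depends on the kernel. The lower bounds do not cover kernels selected from the data, or variants of (1.1) with an added penalty on the weights.

## 1.7 Proofs

We use three classical facts about approximation on $[-1,1]$ [DeVore and Lorentz, 1993].

- An $L$-Lipschitz function is within $O(L/D)$ of a polynomial of degree $D$.
- A function is analytic on $[-1,1]$ if and only if its best approximation errors decay geometrically. It is entire if and only if they decay faster than every geometric sequence.
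- A polynomial $p$ of degree $D$ is bounded on the unit disc by $(1+\sqrt2)^D\|p\|_\infty$. This also bounds the $\ell_2$ norm of its coefficients.

**Proof of Theorem 1.3.** For part 1, take $D=\lfloor\frac14\log n\rfloor$. The first and third facts give $p$ with $\|f-p\|_\infty=O(1/\log n)$ and $\|p\|_{k_*}=O(n^{1/4})$. Apply Lemma 1.2.

For part 2 we pass to a strip, as in sinc approximation [Stenger, 1993]. Let $G(y)=f'(\tanh y)$, $b=\pi\gamma/2$ and $\tau=\frac2\pi\log n$. By decreasing $\gamma$ and taking a limit, we may assume that $G$ is holomorphic on the closed strip $|\mathrm{Im}\,y|\le b$. Integrating over its boundary, define the entire function

$$G_\tau(y)=\frac1{2\pi i}\oint G(\xi)\,\frac{\cos\tau\xi-\cos\tau y}{(\xi-y)\cos\tau\xi}\,e^{-(\xi-y)^2}d\xi.$$

It is real on $\mathbb R$. On the contour, $|\cos\tau\xi|\ge\sinh\tau b=\Omega(n^\gamma)$. Cauchy's formula therefore gives $|G-G_\tau|=O(Mn^{-\gamma})$ on $\mathbb R$.

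For $|\mathrm{Im}\,y|\le\pi/4$, the difference quotient of the cosine is at most $\tau e^{\pi\tau/4}=\tau\sqrt n$. So $|G_\tau|=O(M\tau n^{1/2-\gamma})$ there. Define $p$ on the unit disc by $p(0)=f(0)$ and $p'(\tanh y)=G_\tau(y)$. Then $\|f-p\|_\infty=O(Mn^{-\gamma})$, and

$$\|p\|_{k_*}^2=f(0)^2+\sum_jj^2p_j^2\le f(0)^2+\sup_{|z|<1}|p'(z)|^2.$$

Lemma 1.2 completes the proof. ∎

**Proof of Lemma 1.4.** Let $V$ be Haar distributed on $SO(d)$, $d\ge3$. For unit vectors in $\mathbb R^d$ we may write $\mathbf E\,k(Vx,Vx')=g_d(\langle x,x'\rangle)$. The functions $g_d$ are uniformly bounded and equicontinuous, so a subsequence converges uniformly to some $\bar g$.

The kernel $\bar g(\langle x,x'\rangle)$ is continuous and positive semidefinite on spheres of every dimension. By Schoenberg [1942], such a $\bar g$ is a power series with nonnegative summable coefficients. Assumption 1.1 gives $\bar g(1)-\bar g(0)>0$. Let $g=\bar g/(\bar g(1)-\bar g(0))$.

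Uniformly bounded functions on $SO(d)$ with a common modulus of continuity in the Hilbert–Schmidt metric concentrate around their means as $d\to\infty$ [Gromov and Milman, 1983]. Apply this to $V\mapsto k(Vx_J,Vx_{J'})$ for the finitely many pairs of atoms. We obtain rotations along which the Gram matrix of $k$ on the atoms converges to that of $\bar g$.

For each sample, the feasible set in (1.3) is compact and the limiting objective has a unique minimizer. All minimizers therefore converge to it. There are finitely many samples, which proves the claim. ∎

**Proof of Lemma 1.5.** Put $\ell=\log n$. We write $X\preceq Y$ if $X\le\ell^{a}Y$ for an absolute constant $a$ and all $n\ge n_0(B)$.

*Step 1: few support points.* Let $K=\lceil\ell^4\rceil$. Apply Carathéodory's theorem to the vectors $\pm(1,t,\dots,t^{K-3},\Delta_If(t))\in\mathbb R^{K-1}$. It gives a measure $\sum_{i=1}^K\nu_i\delta_{t_i}$ with $\sum_i|\nu_i|\le1$ that integrates these functions as $\nu$ does. We have

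$$\sum_jb_j(1+\kappa^2/2)^j\le g'(1-\kappa^2/2)\le2/\kappa^2,$$

so $\sum_{j\ge K-2}b_j\le1/(4n)$ for large $n$. By (1.5), the replacement changes $\|\nu\|_\zeta$ by at most $n^{-1/2}$. We may thus assume $\nu=\sum_i\nu_i\delta_{t_i}$.

*Step 2: the distribution.* Put $p=1/(2K)$, $N=\lfloor np/\ell^7\rfloor$ and $m=np/N\sim\ell^7$. For each $i\le K$, form a class consisting of

- $N$ *heavy* atoms, each of mass $p/N$;
- $n^3$ *light* atoms, each of mass $p/n^3$.

An atom $J$ of class $i$ has $t_J=t_i$ and $u_J=(\kappa,\rho t_i,s_J\zeta)$. The signs $s_J=\pm1$ are chosen in Step 4. They affect neither the law of the counts nor $r_J$, which we denote by $r_i$.

Call a sample *typical* if three conditions hold. No light atom occurs twice among the $2n$ points. For each class, its light atoms make up a fraction within $\ell/\sqrt n$ of $p$ in both samples. Every heavy atom has $c_J,c_J'\in[3m/4,5m/4]$. By union and Chernoff bounds, a sample is typical with probability $1-o(1)$.

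*Step 3: the program without signs.* Let $e^\circ$ solve (1.3) with $\psi(u_J)$ replaced by $\psi_0(t_J)$. It does not depend on the signs. Let $E_i$ be its sum over class $i$, and put $S=\sum_iE_i\psi_0(t_i)$.

The optimality conditions give a multiplier $\xi$ in the normal cone of $[-\epsilon,\epsilon]$ at $\sum_iE_i$ with the following property. For $J$ in class $i$, $ne_J^\circ$ is the projection onto $[-c_J',Bc_J-c_J']$ of

$$v_i:=-n\big(\langle\psi_0(t_i),S\rangle+\xi\big)/r_i.$$

We have $\xi\sum_iE_i\ge0$, and normal cones are monotone. Hence, for any two samples, the second marked by bars,

$$\sum_ir_iv_iE_i\le-n\|S\|^2\le0,\qquad\sum_ir_i(v_i-\bar v_i)(E_i-\bar E_i)\le-n\|S-\bar S\|^2\le0.\tag{1.9}$$

Suppose the sample is typical, and let $[v]$ denote the projection of $v$ onto $[0,B]$. The light atoms contribute $p([v_i]-1)+O(B\ell/\sqrt n)$ to $E_i$. Each heavy atom's interval contains $[-m/4,m/4]$, because $B\ge2$, so its contribution has the sign of $v_i$.

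Checking the ranges $v_i\le0$, $0\le v_i\le2$ and $v_i\ge2$ gives $v_iE_i\ge p|v_i|/2-5p$. The first inequality in (1.9) now yields

$$|v_i|\le10K/\kappa^2<m/4.$$

Thus no heavy atom is clipped, and each has $e_J^\circ=v_i/n$. Consequently

$$E_i=p\big([v_i]-1+v_i/m\big)+O(B\ell/\sqrt n).$$

The main term increases in $v_i$ with slope at least $p/m$. Fix one typical sample, with values $\bar v_i$. For any other typical sample, the second inequality in (1.9) gives

$$\frac pm\sum_ir_i(v_i-\bar v_i)^2\le O\Big(\frac{B\ell}{\sqrt n}\Big)\sum_ir_i|v_i-\bar v_i|.$$

By Cauchy–Schwarz,

$$\max_i|v_i-\bar v_i|\preceq n^{-1/2}.\tag{1.10}$$

*Step 4: planting $\nu$.* Put $\eta=p/(2m)$, and choose the signs in class $i$ as follows.

- If $|\bar v_i|\ge\frac12$, give the heavy atoms average sign $\nu_i/(2\bar v_i)$ and the light atoms average sign zero.
- Otherwise, give the light atoms average sign $\nu_i/\big(2m([\bar v_i]-1)\big)$ and the heavy atoms average sign zero.

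These averages lie in $[-1,1]$ and can be realized to within $2/N$. The star distribution is now fixed.

With probability $1-o(1)$, the sample is typical and all signed light frequencies are within $\ell/\sqrt n$ of their means. On this event, (1.10) shows that

$$\nu^\circ:=\sum_Js_Je_J^\circ\delta_{t_J}\quad\text{satisfies}\quad\|\nu^\circ-\eta\nu\|\preceq n^{-1/2}.\tag{1.11}$$

Let $e$ solve (1.3). By Lemma 1.4 and Markov's inequality, we can fix a sample on which both (1.11) and $\mathrm{Err}\le2\mathcal E_n^0(k,f)$ hold.

*Step 5: the repair.* Put $d=e^\circ-e$ and $\nu'=\sum_Js_Jd_J\delta_{t_J}$. The objective $Q$ of (1.3) is the objective of Step 3 plus $\|\sum_Js_Je_J\psi_1(t_J)\|^2$. Therefore

$$\kappa^2\|d\|_2^2+\zeta^2\|\nu'\|_\zeta^2\ \le\ Q(e^\circ)-Q(e)\ \le\ \zeta^2\|\nu^\circ\|_\zeta^2.$$

The first inequality holds because $e$ minimizes the quadratic form $Q$ over a convex set containing $e^\circ$. The second holds because $e^\circ$ is optimal in Step 3.

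The vector $d$ vanishes where $c_J=0$, so it has at most $n$ nonzero entries. Hence

$$\|\nu'\|_\zeta\le\|\nu^\circ\|_\zeta,\qquad\|\nu'\|\le\frac{\zeta\sqrt n}\kappa\|\nu^\circ\|_\zeta.$$

Finally, let $h_0$ be the midpoint of $I$ and let $\theta_\pm=(h_0/\kappa,\rho,\pm\kappa)\in\mathbb R^3$. Both vectors have norm at most one, and

$$f(\langle\theta_+,x_J\rangle)-f(\langle\theta_-,x_J\rangle)=s_J\Delta_If(t_J).$$

It follows that $|\int\Delta_If\,d(\nu^\circ-\nu')|\le2\,\mathrm{Err}\le4\mathcal E_n^0(k,f)$.

Set $\nu^*=\nu'/\eta$. The three claims follow from (1.11), using $1/\eta\preceq1$, $\|\cdot\|_\zeta\le\|\cdot\|/\kappa$ and $|\Delta_If|\le L$. ∎

**Proof of Theorem 1.7.** For part 1, choose $\rho<1$ such that $f$ is nonconstant on $[-\rho^2,\rho^2]$. Take the uniform star distribution on $n^3$ atoms with $u_J=(\rho,0,0)$. With probability $1-o(1)$, all $2n$ points are distinct.

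Let $|z|\le\rho^2$ and $0\le h\le(1-\rho^2)/\sqrt n$. Give $\theta$ first coordinate $z/\rho$, and coefficient $h/\sqrt{1-\rho^2}$ on each $\omega_J$ in the training sample. Then $\|\theta\|\le1$, so $\mathrm{Err}\ge|sf(z+h)-f(z)|$, where $s$ is the mean weight.

If $s<\frac12$, the choice $h=0$ bounds $\mathrm{Err}$ below by a constant. Otherwise, comparison with $h=0$ gives $\mathrm{Err}\ge\frac14|f(z+h)-f(z)|$. By telescoping, this is $\Omega(n^{-1/2})$ for some admissible $z,h$.

For part 2, let $\nu_\tau$ be the image of $\pi^{-1/2}e^{i\tau y-y^2}dy$ under $t=\tanh y$. Since $|\tanh y|\le1$ for $|\mathrm{Im}\,y|\le\pi/4$, shifting the contour gives

$$\sup_j|\mu_j(\nu_\tau)|\le e^{\pi^2/16}e^{-\pi|\tau|/4}\le2e^{-\pi|\tau|/4}.\tag{1.12}$$

Fix $\kappa$, and define

$$F_1=\Delta_{[0,\kappa^2]}f,\qquad F_2=\kappa^{-2}\int_0^{\kappa^2}\Delta_{[0,h]}f\,dh.$$

For large $|\tau|$, apply Theorem 1.6 to the real and imaginary parts of $\nu_\tau$, with $n=\lfloor e^{\pi|\tau|/2}/4\rfloor$. For $F\in\{F_1,F_2\}$, the Fourier transform of $F(\tanh y)e^{-y^2}$ is then $O(|\tau|^Ae^{-\pi\gamma|\tau|/2})$. By Fourier inversion, both $F_1$ and $F_2$ extend holomorphically to $\mathcal D_\gamma$. Moreover,

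$$\frac d{dt}\big(f(\rho^2t)+F_2(t)\big)=\rho^2\kappa^{-2}F_1(t).\tag{1.13}$$

The lens is convex, so $f(\rho^2\,\cdot)$ extends to it as well. Thus $f$ extends to $\rho^2\mathcal D_\gamma$. These sets increase to $\mathcal D_\gamma$ as $\kappa\to0$. ∎

**Proof of Corollary 1.8.** Up to an additive constant, $f'(t)=\frac C2\tanh\frac{Ct}2$. Its poles are the odd multiples of $i\pi/C$, each with residue one. None lies in $\mathcal D_\gamma$, and $|f'|=O(\log n)$ on $\mathcal D_{\gamma-1/\log n}$. Theorem 1.3 gives the upper bound. For $C\le\pi$, the lower bound is part 1 of Theorem 1.7.

Let $C>\pi$ and $b=\arctan(\pi/C)$. Fix $b'<\pi/4$ with $b<b'<\arctan(3\pi/C)$. Set

$$\tau=\tfrac4\pi\log(2\sqrt n),\qquad\kappa^2=1/\tau,\qquad h=\tau^{-2}.$$

For $s\in[0,h]$, shift the contour of

$$\int_{\mathbb R}f'(\rho^2\tanh y+s)\,e^{i\tau y-y^2}dy$$

to $\mathrm{Im}\,y=b'$. For large $n$, the new integral is $O(e^{-\tau b'})$, and exactly one pole is crossed. It lies at

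$$y_s=\operatorname{artanh}\frac{i\pi/C-s}{\rho^2}=i\tilde b+O(\tau^{-2}),\qquad\tilde b=\arctan\frac\pi{C\rho^2}=b+O(1/\tau).$$

Its residue is

$$\rho^{-2}\cosh^2(y_s)\,e^{i\tau y_s-y_s^2}=(1+o(1))\,e^{b^2}\cos^2(b)\,e^{-\tau\tilde b},$$

uniformly in $s$. Integrating over $s$ gives

$$\Big|\int\Delta_{[0,h]}f\,d\nu_\tau\Big|=\Omega(he^{-\tau b})=\Omega\big(n^{-\gamma}/\log^2n\big).$$

By (1.12), Theorem 1.6 applies to the real and imaginary parts of $\nu_\tau$. The term $L/\sqrt n$ in (1.7) is negligible because $\gamma<\frac12$. ∎

**Proof of Corollary 1.9.** Write $\lambda=\sigma_n^{-2}$. The profile is $g(s)=e^{\lambda(s-1)}/(1-e^{-\lambda})$, so $g'(s)\le(1+\lambda)e^{\lambda s}$.

For part 1 we may assume $\gamma\le\frac12$. Fix $\kappa$ and $r>1$, and take $n=\lfloor r^D\rfloor$. As $D\to\infty$,

$$\sum_{j\ge D}b_j\le r^{-2D}g'(r^2)\le n^{-2+o(1)}.$$

Hence (1.6) holds for every $\nu$ with $\|\nu\|\le1$ that annihilates the polynomials of degree below $D$. By (1.7) and duality, the functions $F_1,F_2$ from the proof of Theorem 1.7 are within $O(r^{-\gamma D/2})$ of such polynomials. Since $r$ is arbitrary, both are entire. By (1.13), so is $f(\rho^2\,\cdot)$. Now let $\kappa\to0$.

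For part 2, the coefficients of $k_n$ satisfy $e^{-\lambda}\lambda^j/j!\ge e^{-\lambda}$ for $j\le\lambda$. The best approximation $p$ of degree $\lfloor\lambda\rfloor$ has error $n^{-\Omega(1)}$, and

$$\|p\|_{k_n}=O\big(e^{\lambda/2}(1+\sqrt2)^\lambda\big)=O(n^{0.35}).$$

Apply Lemma 1.2. ∎

**Proof of Theorem 1.10.** All estimates below are uniform over profiles of the form (1.2).

*Step 1: the distribution.* Let $W$ be the probability density proportional to $(\sin(z/4)/z)^4$. It is even and has finite variance. Its Fourier transform $\hat W$ is nonnegative and supported in $[-1,1]$. Consequently

$$\chi:=\int_0^\infty W(z)\sin2z\,dz=\frac1{2\pi}\int_{-1}^1\frac{2\hat W(\xi)}{4-\xi^2}\,d\xi>0.$$

Fix $1/C<t_0<\rho<1$. Put $\tau=2\log n$ and $T(z)=\rho\tanh(y_0+z/\tau)$, where $T(0)=t_0$. Then $|T(z)-t_0|\le|z|/\tau$. For $Y>0$ we have $|W(z+iY)|=O(e^Y|z+iY|^{-4})$. Shifting the integral of $T^jWe^{2iz}$ to height $Y=\pi\tau/4$ therefore gives

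$$\sup_j\Big|\int T(z)^jW(z)\sin2z\,dz\Big|=O(1/n).\tag{1.14}$$

Fix $m\ge1$ so large that $\mathbf E\min\{\frac12,2X-X'\}\ge\frac14$ for independent Poisson variables $X,X'$ of mean $m$. Take $\lfloor n/(2m)\rfloor$ heavy atoms and $n^3$ light atoms. Each group shares mass $\frac12$ equally.

Let $u_J=(t_J,0,0)$ with $t_J=T(z_J)$. For now, draw the $z_J$ independently, with density $W(z)(1+\sin2z)$ for heavy atoms and $W(z)(1-\sin2z)$ for light atoms. They are independent of the counts.

*Step 2: a reference solution favors heavy atoms.* Let $e^\circ$ minimize $\|e\|_2^2$ subject to the box constraints in (1.3) and $\sum_Je_J=0$. It depends only on the counts. The uniform weights are feasible, so $\mathbf E\|e^\circ\|_2^2\le2/n$. For some $v$, each $ne_J^\circ$ is the projection of $v$ onto $[-c_J',Bc_J-c_J']$.

Let $H$ be the sum of $e^\circ$ over the heavy atoms. The sum over the light atoms is

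$$-H=\tfrac12([v]-1)+o_P(1),$$

where $[v]$ is again the projection onto $[0,B]$. If $v\le\frac12$, this gives $H\ge\frac14-o_P(1)$. If $v>\frac12$, then

$$H\ge\frac1n\sum_{J\ \rm heavy}\min\{\tfrac12,\,2c_J-c_J'\}\ge\frac1{8m}-o_P(1).$$

Here we used the Poisson limit of the counts, and the fact that one observation changes the average by $O(1/n)$. So with probability tending to one, $H\ge1/(9m)$. This in turn forces $0<v<2$. Also $H\le\frac12+o_P(1)$.

*Step 3: KMM is close to the reference.* On $[-\rho,\rho]$, the maps $t\mapsto\psi(t,0,0)$ and $t\mapsto g(t^2)$ have Lipschitz constants depending only on $\rho$. Let $S=\sum_Je_J^\circ\psi(u_J)$, and condition on the counts. The mean of $S$ is

$$2H\int\psi(T(z),0,0)\,W(z)\sin2z\,dz.$$

Its degree zero component vanishes, so its norm is $O(1/n)$ by (1.14). The variance of $S$ is $O(\|e^\circ\|_2^2/\tau^2)$. With $r_0=g(1)-g(t_0^2)$, we conclude that

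$$\|S\|^2+\sum_J(r_J-r_0)^2(e_J^\circ)^2=O_P\big(1/(n\tau^2)\big).$$

Let $e$ solve (1.3), and put $d=e-e^\circ$. Comparing objective values gives

$$(1-\rho^2)\|d\|_2^2\le\|S\|^2-2r_0\langle e^\circ,d\rangle-2\sum_J(r_J-r_0)e_J^\circ d_J.$$

The projection property gives $(e_J^\circ-v/n)d_J\ge0$, so $\langle e^\circ,d\rangle\ge-|v|\epsilon_n/n$. By Cauchy–Schwarz,

$$\|d\|_2^2=O_P\big((\tau^{-2}+\epsilon_n)/n\big)=o_P(1/n).$$

Now let $\phi$ range over the $1$-Lipschitz functions with $\phi(t_0)=0$. Since $d_J=0$ when $c_J=0$,

$$\sup_\phi\Big|\sum_Jd_J\phi(t_J)\Big|\le\|d\|_2\Big(\sum_{c_J>0}|t_J-t_0|^2\Big)^{1/2}=o_P(1/\tau).$$

The weights $w_J^\circ=e_J^\circ+c_J'/n$ depend only on the counts. They sum to one and put mass $\frac12+H+O_P(n^{-1/2})$ on the heavy atoms. Also $0\le w_J,w_J^\circ\le Bc_J/n$ and $\mathbf E\sum_Jc_J^2=O(n)$. So both weight vectors have $\ell_2$ norm $O_P(n^{-1/2})$.

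Given the counts, the distribution function of $\sum_Jw_J^\circ\delta_{t_J}$ has variance at most $\|w^\circ\|_2^2$ at each point. Integrating against $\phi'$, we find, uniformly in $\phi$,

$$\sum_Jw_J\phi(t_J)=\int\phi(T(z))\,W(z)(1+2H\sin2z)\,dz+o_P(1/\tau).\tag{1.15}$$

Since $\int|\phi(T)|W=O(1/\tau)$, we may truncate $H$ to $[1/(9m),\frac12]$ here. The same variance argument shows that the atom masses satisfy (1.15) with $H=0$.

By Fubini's theorem, we can fix the $z_J$ so that these conclusions hold over the samples alone. Lemma 1.4, with $\delta=1/n$, then transfers (1.15) to the kernel $k_n$ on a rotation of this distribution. We use the rotated coordinates below.

*Step 4: the minimizer moves.* The hinge loss averaged over the label is

$$q(s)=\tfrac23(1-s)_++\tfrac13(1+s)_+\ \ge\ \tfrac23+\tfrac13|s-1|,$$

with equality for $s\ge-1$. Let $\alpha$ be the first coordinate of $\theta$. Dropping the other coordinates changes (1.8) by at most $C\|w\|_2=O_P(n^{-1/2})$, and likewise changes $R[\theta]$ by $O(n^{-1/2})$. Averaging over the labels changes (1.8) uniformly by $O_P(n^{-1/2})$, by symmetrization and contraction given the inputs.

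Define

$$R_H(\alpha)=\int q(\alpha T(z))\,W(z)(1+2H\sin2z)\,dz.$$

Apply (1.15) to $\phi(t)=(q(\alpha t)-q(\alpha t_0))/C$, and use $\sum_Jw_J=1+o(1)$. Uniformly in $\|\theta\|\le C$, the objective (1.8) divided by $\sum_Jw_J$ equals $R_H(\alpha)+o_P(1/\tau)$. Similarly, $R[\theta]=R_0(\alpha)+o(1/\tau)$.

Write $\alpha=(1-bu/\tau)/t_0$, where $b=\rho/(t_0\cosh^2y_0)$. Any bounded range of $u$ is feasible for large $n$, since $Ct_0>1$. By dominated convergence,

$$\frac{3\tau}b\Big(R_H(\alpha)-\frac23\Big)\longrightarrow\Gamma_H(u):=\int|z-u|\,W(z)(1+2H\sin2z)\,dz,$$

uniformly for bounded $u$ and $H\in[0,\frac12]$. The left side is at least $|u|-O(1)$ for all feasible $u$. Hence, with probability tending to one, the value $\hat u$ corresponding to $\hat\theta$ lies in a fixed bounded set and minimizes $\Gamma_H$ up to $o(1)$.

The functions $\Gamma_H$ are convex with uniformly Lipschitz derivatives, and

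$$\Gamma_H'(0)=-4H\chi\le-\frac{4\chi}{9m}.$$

So there is a fixed $u_0>0$ such that $\Gamma_H'\le-2\chi/(9m)$ on $(-\infty,2u_0]$. It follows that $\hat u\ge u_0$ with probability tending to one.

On the other hand, $\Gamma_0$ is uniquely minimized at zero. Therefore

$$R[\hat\theta]-\min_{\|\theta\|\le C}R[\theta]\ge\frac b{3\tau}\big(\Gamma_0(u_0)-\Gamma_0(0)-o(1)\big)\ge\frac c{\log n}.\qquad∎$$

## References

A. Abadie and G. W. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74:235–267, 2006.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

C. Cortes, M. Mohri, M. Riley, and A. Rostamizadeh. Sample selection bias correction theory. In *Algorithmic Learning Theory*, pages 38–53, 2008.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *Conference on Learning Theory*, 2014. arXiv:1211.0616.

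R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 38:1–50, 2010.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021. arXiv:1904.12191.

S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. In *Conference on Learning Theory*, 2017.

A. Gretton, A. Smola, J. Huang, M. Schmittfull, K. Borgwardt, and B. Schölkopf. Covariate shift by kernel mean matching. In *Dataset Shift in Machine Learning*. MIT Press, 2009.

M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 105:843–854, 1983.

J. Huang, A. Smola, A. Gretton, K. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. In *Advances in Neural Information Processing Systems 19*, pages 601–608, 2007.

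F. Li, H. Lam, and S. Prusty. Robust importance weighting for covariate shift. In *Artificial Intelligence and Statistics*, 2020. arXiv:1910.06324.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9:96–108, 1942.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011. arXiv:1005.3681.

F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.

Y. Yu and C. Szepesvári. Analysis of kernel mean matching under covariate shift. In *International Conference on Machine Learning*, 2012. arXiv:1206.4650.
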